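# The price of ignoring satisfied constraints in penalty active-set methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty active-set algorithms use an inequality constraint only at points where it is violated or active. We ask how fast any such algorithm can reach an ε-Fritz John point. The start is feasible, residuals are Euclidean, derivative bounds are independent of the dimensions, and the dimensions may grow with 1/ε. Every deterministic method needs $\Omega(\varepsilon^{-5/2})$ evaluations, even if the objective is a quadratic form known in advance and the constraints are linear. A first-order method attains this order without a constraint qualification, so higher derivatives cannot improve it. Randomized methods need $\Omega(\varepsilon^{-2-1/(2p)})$ evaluations on problems with Lipschitz derivatives up to order $p$, which is sharp for $p=1$. If satisfied constraints are visible too, $O(\varepsilon^{-(p+1)/p})$ evaluations suffice.

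**Keywords:** active set; penalty method; Fritz John point; evaluation complexity; lower bound.

## 1. Introduction

We study the number of evaluations needed to find a stationary point of the nonlinear program

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & a_i(x)=0,\ \ i\in E,\qquad a_i(x)\le 0,\ \ i\in I,\qquad \alpha\le x\le\beta .
\end{array}\tag{1.1}
$$

Here $x\in\mathbb R^n$, the sets $E$ and $I$ partition $\{1,\dots,m\}$, and the bounds may be infinite.

El-Sobky [1] treats (1.1) by a trust-region method for a quadratic penalty function. Inequalities enter through the 0–1 matrix of Dennis, El-Alem and Williamson [2], which deletes every strictly satisfied constraint. The analysis in [1] is asymptotic, assumes no constraint qualification, and is stated in terms of Fritz John and infeasible Mayer–Bliss points. We determine the best dimension-free rate that any deterministic method with this information can have. The steps, the Hessians and the penalty update may be chosen in any way.

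Methods that see all constraints have been analysed in [3–5]. Among penalty methods, that of Lin, Ma and Xu [6] reaches an ε-KKT point in $\tilde O(\varepsilon^{-5/2})$ steps for convex constraints under Slater's condition, and in $\tilde O(\varepsilon^{-3})$ steps for regular nonconvex constraints. For regular equality constraints, second derivatives lower the quadratic penalty bound of Goyens and Grapiglia [7] from $\tilde O(\varepsilon^{-3})$ to $\tilde O(\varepsilon^{-2})$.

For methods of order $p$, the standard lower bound is the unconstrained bound $\Omega(\varepsilon^{-(p+1)/p})$ of Carmon, Duchi, Hinder and Sidford [8]. The results closest to ours concern first-order methods. Pan, Zheng and Li [9] and Zhang, Xu and So [10] obtain the order $\varepsilon^{-5/2}$ for game stationarity of an unknown nonconvex–concave function. In [11], deterministic first-order methods are shown to need $\Omega(\varepsilon^{-2})$ calls under constraints despite higher smoothness.

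Our lower bounds apply to methods that receive all derivatives of the objective and of every violated constraint, and that may solve subproblems globally. For deterministic methods the order is exactly $\varepsilon^{-5/2}$ at every level of smoothness, in the setting of Sections 3 and 4. With Lipschitz Hessians, deleting the satisfied constraints therefore raises the cost from $O(\varepsilon^{-3/2})$ to order $\varepsilon^{-5/2}$. Randomization cannot bring it below order $\varepsilon^{-9/4}$.

Several tools are borrowed. Resisting rotations go back to Nemirovski and Yudin [12], and Section 8 uses gated chains and random rotations as in [8]. Chains of linear constraints appear in [13]. Slow chains between nonconvex stages appear in [14,15] and in [10]. The new device is a pair of parallel constraint chains, one carrying multipliers accurately and the other carrying values accurately. It lets us disclose the objective completely. The upper bounds are included to show sharpness. They combine target following [3,4], regularized models [5], and smoothing with accelerated proximal steps [16–18].

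Sections 2–4 define the methods, the problems and the stationary points. Section 5 builds a quadratic program, which Section 6 analyses. Sections 7 and 8 prove the lower bounds and Section 9 the upper bounds. Section 10 collects the outcomes, and Section 11 lists open questions.

We write $A=(a_1,\dots,a_m)^T$, $\nabla A=[\nabla a_1,\dots,\nabla a_m]$, $F=\{x:\alpha\le x\le\beta\}$ and $t_+=\max\{t,0\}$. The normal cone of $F$ is $N_F$. Norms are Euclidean or induced by the Euclidean norm.

## 2. Active-set methods

Let $W(x)$ be the diagonal matrix with $w_i(x)=1$ if $i\in E$ or $a_i(x)\ge0$, and $w_i(x)=0$ otherwise.

**Definition 2.1 (Active-set method).** An *evaluation* at $x\in F$ returns $W(x)$, together with the values and all existing derivatives at $x$ of $f$ and of those $a_i$ with $w_i(x)=1$. An *active-set method* knows the dimensions, the index sets, the bounds, a start $x_0$, the tolerance and the constants of Section 3. It produces points $x_1,x_2,\dots$, each an arbitrary function of the earlier evaluations. A *randomized* method may also depend, measurably, on a random seed. The returned point counts as one of the $x_k$.

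The merit function of [1] is $f+\frac r2\|WA\|^2$. Its gradient is $\nabla f+r\nabla A\,WA$, and its model Hessian is $H+r\nabla A\,W\nabla A^T$. The scaling, the damping and the penalty update need no further information about the constraints. Hence Algorithm 3.3 of [1], with deterministic choices of $H$ and of the steps, is a deterministic active-set method. So is deterministic constraint generation that keeps every violated constraint and solves its relaxations globally.

## 3. General assumptions

Let $p\ge1$ be an integer, $K\ge1$ and $0<\varepsilon\le1$. The class $\mathcal P_p(K,\varepsilon)$ consists of the problems (1.1), of any dimensions, with the following properties.

**[A1]** The functions $f$ and $a_i$ are $p+1$ times continuously differentiable near $F$, and $x_0$ is feasible.

**[A2]** On $F$ we have $\|\nabla A\|\le K$, $\|\nabla^kf\|\le K$ and $\|\nabla^k(w^TA)\|\le K$ for all unit vectors $w$ and all $2\le k\le p+1$.

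**[A3]** We have $f\ge f(x_0)-K$ and $\|\nabla f\|\le K$ on the set
$$\mathcal L=\{x\in F:\ \|W(x)A(x)\|\le\varepsilon,\ f(x)\le f(x_0)\}.$$

For $p=1$ these are dimension-free counterparts of the smoothness and boundedness assumptions in [1]. No constraint qualification is imposed.

## 4. Stationary points

**Definition 4.1 (ε-Fritz John point).** A point $x\in F$ is an *ε-Fritz John point* if there are $\gamma\ge0$ and $\nu,d\in\mathbb R^m$ such that

$$\gamma^2+\|\nu\|^2=1,\qquad \|d\|\le\varepsilon,\qquad \operatorname{dist}\big(-\gamma\nabla f(x)-\nabla A(x)\nu,\ N_F(x)\big)\le\varepsilon,$$

$$a_i(x)=d_i\ \ (i\in E),\qquad a_i(x)\le d_i,\quad \nu_i\ge0,\quad \nu_i(a_i(x)-d_i)=0\ \ (i\in I).$$

Thus the Fritz John conditions hold after the gradient equation and the right-hand sides are each perturbed by at most ε. An ε-KKT point in the sense of [6] is such a point: take $d=WA$ and normalize the multipliers. Our lower bounds therefore cover those points too.

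**Definition 4.2 (ε-infeasible Mayer–Bliss point).** A point $x\in F$ is an *ε-infeasible Mayer–Bliss point* if, at $x$,
$$\|WA\|>\varepsilon,\qquad \operatorname{dist}(-\nabla A\,WA,\ N_F)\le\varepsilon\|WA\|.$$

## 5. A hard quadratic program

Fix integers $N\ge4$ and $J\ge1$ and a number $h>0$. The problem has no equalities and no bounds. Each variable has one of three types: *convex*, *concave* or *flat*. If $x'$ collects the convex variables and $x''$ the concave ones, the objective is

$$f(x)=\tfrac12\|x'\|^2-\tfrac12\|x''\|^2. \tag{5.1}$$

### 5.1. The stages

Stage $j=1,\dots,J$ has

- concave variables $u_j,t_j$;
- convex variables $v_j,b_{j1},\dots,b_{j4}$;
- flat variables $s_j$ and $y_{ji},z_{ji}$ for $1\le i\le N$.

Let $t_0$ be the constant $h$. The constraints of stage $j$, with $1\le i<N$, are

$$t_{j-1}/10-s_j-u_j-b_{j1}\le0, \tag{5.2}$$
$$v_j-t_j-b_{j2}\le0, \tag{5.3}$$
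$$-\sqrt2\,u_j-b_{j3}\le0,\qquad -\sqrt2\,t_j-b_{j4}\le0, \tag{5.4}$$
$$t_j-h\le0, \tag{5.5}$$
$$\frac{2u_j}{\sqrt N}-y_{j1}\le0,\qquad y_{ji}-y_{j,i+1}\le0,\qquad y_{jN}-\frac{v_j}{\sqrt N}\le0, \tag{5.6}$$
$$s_j-\frac{z_{j1}}{\sqrt N}\le0,\qquad z_{ji}-z_{j,i+1}\le0,\qquad \frac{z_{jN}}{\sqrt N}-t_j\le0. \tag{5.7}$$

The idea is as follows. Suppose $t_{j-1}=h$ and $t_j$ is small. Chain (5.7) keeps $s_j$ small, so chain (5.6) must carry a multiplier, which pushes $t_j$ upward. Once $t_j=h$, the variable $s_j$ can rise and that multiplier disappears. This release keeps $\|\nu\|$ bounded, so that a small $\gamma$ cannot hide the objective.

### 5.2. Levels and spare variables

Put $l_j=(j-1)(N+1)+1$ and $\Lambda=J(N+1)$. We assign

- level $l_j$ to $u_j,s_j,b_{j1},b_{j3}$;
- level $l_j+i$ to $y_{ji},z_{ji}$;
- level $l_{j+1}$ to $v_j,t_j,b_{j2},b_{j4}$.

In particular $t_J$ has level $\Lambda+1$.

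At each level $l=1,\dots,\Lambda$ add three *spare* variables, one of each type. The convex and flat spares occur in no constraint. The concave spare $q_l$ is subject to

$$q_l\le0,\qquad -\sqrt2\,q_l-\hat b_l\le0, \tag{5.8}$$

where $\hat b_l$ is a new convex variable of level $l+1$ that is not counted as spare. The construction has the following property.

**(L)** Each constraint involves one level or two consecutive levels. No spare variable shares a constraint with a variable of lower level.

Let $\ell_i^h(x)$, $1\le i\le m$, be the left-hand sides in (5.2)–(5.8). The actual constraints are slightly relaxed:

$$a_i(x)=\ell^h_i(x)-\tau\le0,\qquad \tau=\varepsilon/\sqrt m. \tag{5.9}$$

The start $x_0$ has $b_{11}=h$ and all other entries zero, so it is strictly feasible. The dimensions are $m=J(2N+7)+2\Lambda$ and $n=J(2N+8)+4\Lambda>m$.

## 6. Important lemmas

Let $\kappa\ge0$, and let $\ell^\kappa$ be $\ell^h$ with $h$ replaced by $\kappa$, also in $t_0$. Lemmas 6.1–6.3 concern an arbitrary solution $(x,\nu,e,\delta)$ of

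$$
\begin{gathered}
\nabla f(x)+\nabla A\,\nu=e,\qquad \|e\|\le\varepsilon,\qquad\|\delta\|\le2\varepsilon,\\
\nu_i\ge0,\qquad \ell_i^\kappa(x)\le\delta_i,\qquad \ell_i^\kappa(x)=\delta_i\ \text{ if }\nu_i>0 .
\end{gathered}\tag{6.1}
$$

Denote the multipliers of (5.2), (5.3) and (5.5) by $D_j$, $T_j$ and $\mu_j$, and put $D_{J+1}=0$. Denote those of (5.6) by $\pi_{j0},\dots,\pi_{jN}$ and those of (5.7) by $\rho_{j0},\dots,\rho_{jN}$. Put $\lambda_j=\pi_{j0}/\sqrt N$.

Let $\eta_j$ be the norm of the entries of $e$ and $\delta$ that belong to stage $j$, and put $\eta_0=0$. Then $\sum_j\eta_j^2\le5\varepsilon^2$. We drop the index $j$ when it is clear. In this section all constants in $O(\cdot)$ are absolute.

**Lemma 6.1.** *In every stage,*

$$D=(t_{j-1}/10-s-u)_++O(\eta),\qquad T=(v-t)_++O(\eta), \tag{6.2}$$
$$2\lambda=|u|+D+O(\eta),\qquad \lambda=v+T+O(\eta),\qquad\rho_0=D+O(\eta), \tag{6.3}$$
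$$\mu+D_{j+1}/10=|t|+T+\rho_N+O(\eta). \tag{6.4}$$

*Moreover:*

*(i) The multipliers of (5.4) are $\sqrt2(-u)_++O(\eta)$ and $\sqrt2(-t)_++O(\eta)$.*

*(ii) $\|\pi\|\le2N(\lambda+\eta)$. If $\lambda>\eta$, then $|2u-v|\le2N\eta$.*

*(iii) $|\rho_N-\rho_0|\le N\eta$, $\|\rho\|\le2(\rho_0+N\eta)$ and $s-t\le2\eta$. If $\rho_0>N\eta$, then $|s-t|\le2\eta$.*

**Proof.** In (6.1), each constraint from (5.2)–(5.4) reads $g-b\le\delta_i$, where the convex variable $b$ occurs in no other constraint. The gradient equation for $b$ is $b-\nu_i=e_b$. Hence $\nu_i\ge g-\delta_i-e_b$, with equality if $\nu_i>0$. That is, $\nu_i=(g-\delta_i-e_b)_+$. This proves (6.2) and (i).

The equation for $y_i$ is $\pi_i-\pi_{i-1}=e_{y_i}$. By the Cauchy–Schwarz inequality,

$$|\pi_i/\sqrt N-\lambda|\le\eta,\qquad 0\le i\le N. \tag{6.5}$$

This bounds $\|\pi\|$. If $\lambda>\eta$, every $\pi_i$ is positive, so every left-hand side in (5.6) equals its entry of $\delta$. These left-hand sides sum to $(2u-v)/\sqrt N$. Therefore $|2u-v|\le\sqrt{N(N+1)}\,\eta$, which proves (ii).

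In the same way, the equations for the $z_i$ show that each of $\sqrt N\rho_1,\dots,\sqrt N\rho_{N-1},\rho_N$ differs from $\rho_0$ by at most $N\eta$. The left-hand sides in (5.7), with weights $1,N^{-1/2},\dots,N^{-1/2},1$, sum to $s-t$. The vector of weights has norm less than 2. These facts give (iii).

The equations for $u,v,s,t$ are

$$-u-D-\sqrt2\,\nu'+2\lambda=e_u,\qquad v+T-\pi_N/\sqrt N=e_v,\qquad \rho_0-D=e_s,$$
$$-t-T-\sqrt2\,\nu''-\rho_N+\mu+D_{j+1}/10=e_t,$$

where $\nu',\nu''$ are the multipliers in (i). Since $u+2(-u)_+=|u|$, and likewise for $t$, they give (6.3) and (6.4). □

The next lemma shows that the chains cannot accumulate large multipliers.

**Lemma 6.2.** *There is an absolute constant $K_1\ge1$ such that $\|\nu\|\le\kappa\sqrt J+K_1N^2\varepsilon$.*

**Proof.** Put $\zeta=\zeta_j=N(\eta_{j-1}+\eta_j)$. We first show that

$$3\lambda\le T+2D+O(\zeta). \tag{6.6}$$

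This is clear if $\lambda\le\eta$. Otherwise Lemma 6.1(ii) and (6.3) give $|u|\le|v|/2+O(\zeta)\le(\lambda+T)/2+O(\zeta)$. Substituting in $2\lambda=|u|+D+O(\eta)$ yields (6.6).

Next put $Y_j=(-t_j)_++T_j+D_j$. We claim that

$$Y_j\le D_{j+1}/10+O(\zeta_j). \tag{6.7}$$

There are two cases.

(a) Let $\mu=0$. Since $\rho_N=D+O(\zeta)$, the claim follows from (6.4).

(b) Let $\mu>0$. Then $|t-\kappa|\le\eta$, so $(-t)_+\le\eta$ and $T\le v_++O(\eta)$. Combining this with $v=\lambda-T+O(\eta)$ and $\lambda,T\ge0$ gives
$$T\le\lambda+O(\eta),\qquad v\ge-O(\eta).$$
It follows that $u\ge-O(\zeta)$, by Lemma 6.1(ii) if $\lambda>\eta$ and by (6.3) if $\lambda\le\eta$.

If $\rho_0\le N\eta$, then $D=O(\zeta)$ by (6.3). If $\rho_0>N\eta$, then $s\ge\kappa-3\eta$. Since $t_{j-1}\le\kappa+\eta_{j-1}$, (6.2) again gives $D=O(\zeta)$. Now (6.6) gives $3\lambda\le\lambda+O(\zeta)$. Thus $\lambda$ and $T$ are $O(\zeta)$, and (6.7) holds.

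Take Euclidean norms over $j$ in (6.7). Since $0\le D_{j+1}\le Y_{j+1}$ for $j<J$, we get $\|Y\|\le\|Y\|/10+O(N\varepsilon)$. Hence $\|Y\|=O(N\varepsilon)$.

By (6.6) and (6.3), $\lambda_j$ and $|u_j|$ are $O(Y_j+\zeta_j)$. Lemma 6.1 then shows that the multipliers of stage $j$ other than $\mu_j$ have norm $O(N(Y_j+\zeta_j))$. If $\mu_j>0$, then (6.4) gives $\mu_j\le\kappa+O(Y_j+\zeta_j)$. So the multipliers of all stages together have norm at most $\kappa\sqrt J+O(N^2\varepsilon)$.

Finally consider (5.8), and let $\hat\eta_l$ be the norm of its entries of $e$ and $\delta$. As in Lemma 6.1, its two multipliers are $|q_l|+O(\hat\eta_l)$ and $\sqrt2(-q_l)_++O(\hat\eta_l)$. Either the first is zero or $|q_l|\le\hat\eta_l$. In both cases $q_l=O(\hat\eta_l)$, so these multipliers contribute $O(\varepsilon)$ in total. □

The following lemma uses only estimates whose errors do not contain $N$.

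**Lemma 6.3.** *There is an absolute constant $K_2$ such that $\kappa\ge K_2\varepsilon$ implies $t_J\ge\kappa/2$.*

**Proof.** Put $M_j=\max\{t_{j-1}/10,\,D_j\}$. We prove by induction that $M_j\ge\kappa/20$ for $1\le j\le J+1$. This holds for $j=1$ because $t_0=\kappa$. Assume it for some $j\le J$.

If $\mu_j>0$, then $t_j\ge\kappa-3\varepsilon\ge\kappa/2$, provided $K_2\ge6$. Hence $M_{j+1}\ge\kappa/20$.

If $\mu_j=0$, put $S=|t|+T$. By (6.4) and $\rho_N\ge0$, we have $S\le D_{j+1}/10+O(\varepsilon)$. By (6.2), $v\le t+T+O(\varepsilon)$. Then (6.3) gives
$$\lambda\le2S+O(\varepsilon),\qquad |u|+D\le4S+O(\varepsilon).$$
By (6.2) and $s\le t+2\eta$,
$$t_{j-1}/10\le D+u+s+O(\varepsilon)\le5S+O(\varepsilon).$$
Therefore $M_j\le5S+O(\varepsilon)\le M_{j+1}/2+O(\varepsilon)$. For large $K_2$ the last error is at most $\kappa/40$, so $M_{j+1}\ge\kappa/20$.

Since $D_{J+1}=0$, the case $j=J+1$ is the assertion. □

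**Lemma 6.4.** *Suppose $h^2J\le1$ and $2N\varepsilon\le1$. Then the problem (5.1), (5.9) belongs to $\mathcal P_p(10,\varepsilon)$ for every $p$, and its constraint gradients are linearly independent.*

**Proof.** The absolute row and column sums of the constraint matrix are at most 5, so $\|\nabla A\|\le5$. Thus [A1] and [A2] hold.

Let $x\in\mathcal L$. Then $\ell_i^h(x)\le\delta_i:=a_i(x)_++\tau$, and $\|\delta\|\le2\varepsilon$. Define $\eta_j$ and $\hat\eta_l$ from this $\delta$ alone. From (5.4), (5.5), (5.8) and the sum of (5.6),

$$|t_j|\le\frac{|b_{j4}|}{\sqrt2}+h+\eta_j,\qquad |u_j|\le\frac{\max\{|b_{j3}|,|v_j|\}}{\sqrt2}+N\eta_j,\qquad |q_l|\le\frac{|\hat b_l|}{\sqrt2}+\hat\eta_l .$$

Hence $\|x''\|\le\|x'\|/\sqrt2+2$, and $2f(x)\ge\frac12(\|x'\|-2\sqrt2)^2-8$. In particular $f(x)\ge-4$. Since $f(x)\le f(x_0)\le\frac12$, we also get $\|x'\|\le5\sqrt2$ and $\|x''\|\le7$. So $\|\nabla f(x)\|<10$, which proves [A3].

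Suppose $\nabla A\,\nu=0$. The equations for the variables $b_{ji}$ and $\hat b_l$ force the multipliers of their constraints to vanish. The equations for $u_j,y_{ji}$ then give $\pi_j=0$, and those for $s_j,z_{ji}$ give $\rho_j=0$. The equations for $t_j$ and $q_l$ remove the remaining multipliers. □

## 7. Lower bound when the method is deterministic

**Theorem 7.1.** *There is an absolute constant $c>0$ such that, for every sufficiently small ε, there are dimensions $m<n=O(\varepsilon^{-5/2})$, a quadratic form (5.1) and a start $x_0$ with the following property. For every deterministic active-set method there are $m$ linear inequality constraints such that:*

1. *the problem, without bounds, belongs to $\mathcal P_p(10,\varepsilon)$ for every $p$;*
2. *$x_0$ is strictly feasible, the constraint gradients are linearly independent, and no ε-infeasible Mayer–Bliss point exists;*
3. *none of the first $c\,\varepsilon^{-5/2}$ points of the method is an ε-Fritz John point.*

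**Proof.** Choose
$$h=4K_2\varepsilon,\qquad J=\lfloor h^{-2}\rfloor,\qquad N=\lfloor(2K_1\varepsilon)^{-1/2}\rfloor .$$
Then $\Lambda$, $m$ and $n$ are of order $\varepsilon^{-5/2}$, Lemma 6.4 applies, and $K_1N^2\varepsilon\le\frac12$.

Let $x$ be an ε-Fritz John point of (5.1), (5.9), with data $\gamma,\nu,d$. Since $\nabla f$ is linear, $(\gamma x,\nu)$ solves (6.1) with $\kappa=\gamma h$ and $\delta_i=\gamma(d_i+\tau)$. Lemma 6.2 gives
$$1\le\gamma+\|\nu\|\le2\gamma+\tfrac12 .$$
Thus $\gamma\ge\frac14$ and $\kappa\ge K_2\varepsilon$. By Lemma 6.3,

$$t_J\ge h/2\quad\text{at every ε-Fritz John point.} \tag{7.1}$$

At an ε-infeasible Mayer–Bliss point, the unit vector $\nu=WA/\|WA\|$ would solve (6.1) with $x=0$, $\kappa=0$ and $\delta=0$. This contradicts Lemma 6.2.

Now let $U$ be an orthogonal matrix that preserves the three coordinate subspaces of convex, concave and flat variables. Then $f(U^Tx)=f(x)$. The problem with objective $f$ and constraints $A(U^Tx)\le0$ is therefore a rotated copy of the one above. We choose the columns of $U$, which are indexed by the variables, while the method runs.

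Initially fix the non-spare columns of level 1 as the corresponding coordinate vectors. This ensures $Ux_0=x_0$. Suppose that, when $x_k$ is produced with $k\le\Lambda$, exactly the columns of level below $k$ and the non-spare columns of level $k$ are fixed.

For each type, take the component of $x_k$ of that type and orthogonalize it against the fixed columns. Normalize the result and use it as the spare column of level $k$. If the result is zero, use any unit vector of that type orthogonal to the fixed columns. Then fix the non-spare columns of level $k+1$ in any admissible way.

However $U$ is completed, $U^Tx_k$ vanishes at all levels above $k$. A constraint involving only those levels has value at most $-\tau$, so it is not reported. By (L), every other constraint involves only fixed columns. The evaluation at $x_k$ is therefore already determined, and so is $x_{k+1}$.

After $\Lambda$ steps the matrix $U$ is complete. The coordinate $t_J$ of $U^Tx_k$ is zero for every $k\le\Lambda$. By (7.1), none of these points is an ε-Fritz John point. □

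**Remark 7.2.** The objective is fixed before the method, so the method may know it. A linear constraint is also known completely once it has been reported. Hence the theorem covers the classical augmented Lagrangian method with zero initial multipliers and any deterministic inner solver based on values and derivatives. Indeed, that method shifts only constraints that were violated earlier.

## 8. Lower bound when the method is randomized

Two distant opposite points in a random direction reveal all the constraints of Section 7 with high probability. A different example shows that randomization does not remove the loss in general.

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. Then $t-2\le\psi(t)\le t_+$ and $0\le\psi'(t)\le\min\{1,t_+\}$. The function $S(u)=\psi(u+4)-\psi(u-4)$ is nondecreasing with values in $[0,8]$. Its derivative is 1 on $[-2,5]$ and 0 outside $[-3,6]$. With $v_0=2$, define

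$$g(u,v)=\sum_{j=1}^J\big[\psi(-u_j)-\psi(\tilde u_j)-\psi'(v_{j-1})S(u_j)\big],\qquad \tilde u_j=u_j-\psi(v_j-1)-3 .$$

Unless stated otherwise, constants in this section depend only on $\psi$.

**Lemma 8.1.** *Put $P_j=-\partial g/\partial u_j$ and $Q_j=P_j-\partial g/\partial v_j$. Then:*

*(i) $0\le P_j\le Q_j+(u_j-v_j)_+$;*

*(ii) $Q_j\ge1$ if $v_{j-1}\ge2>v_j$;*

*(iii) both $-g$ and $-\nabla g^T(u,v)$ are at most $\sum_j(u_j-v_j)_++O(J)$.*

**Proof.** Differentiation gives

$$P_j=\psi'(-u_j)+\psi'(\tilde u_j)+\psi'(v_{j-1})S'(u_j),$$
$$Q_j=\psi'(-u_j)+\psi'(\tilde u_j)\big(1-\psi'(v_j-1)\big)+\psi'(v_{j-1})S'(u_j)+\psi''(v_j)S(u_{j+1}),$$

where the last term is absent for $j=J$. All terms are nonnegative, and $\tilde u_j\le u_j-v_j$. This proves (i).

In case (ii), $Q_j\ge\psi'(-u_j)+\psi'(u_j-3)+S'(u_j)\ge1$.

The bound on $-g$ follows from $\psi(\tilde u_j)\le(u_j-v_j)_+$. In $-\nabla g^T(u,v)$, the first term of the $j$th bracket contributes $\psi'(-u_j)u_j\le0$. The second contributes $\psi'(\tilde u_j)(u_j-\psi'(v_j-1)v_j)\le(u_j-v_j)_++3$. The third contributes $O(1)$, because $S'$ and $\psi''$ have bounded support. □

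For large constants $K_3,K_4$, set

$$h=(K_3\varepsilon)^{1/p},\qquad J=\lfloor h^{-p-1}\rfloor,\qquad N=\lfloor(K_4h^{p-1}\varepsilon)^{-1/2}\rfloor .$$

Then $N\varepsilon\to0$ as $\varepsilon\to0$. The number $\bar n=J(N+2)$ is of order $\varepsilon^{-2-1/(2p)}$. Order the coordinates of $\xi\in\mathbb R^{\bar n}$ as $u_1,y_{11},\dots,y_{1N},v_1,u_2,\dots,v_J$.

Put $\bar f(\xi)=h^{p+1}g(u/h,v/h)$. With $y_{j0}=u_j/\sqrt N$, $y_{j,N+1}=v_j/\sqrt N$ and $\tau=\varepsilon/\sqrt{\bar n}$, let $\bar A(\xi)$ have the entries

$$y_{ji}-y_{j,i+1}-\tau,\qquad 1\le j\le J,\quad 0\le i\le N .$$

Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Put $B=1/\varepsilon$ and $\Pi(x)=\chi(\|x\|/B)x$. For $U\in\mathbb R^{n\times\bar n}$ with orthonormal columns, consider the problem

$$\text{minimize }\bar f(U^T\Pi(x))\quad\text{subject to}\quad \bar A(U^T\Pi(x))\le0,\quad \sqrt{1+\|x\|^2}-B\le0, \tag{8.1}$$

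started at $x_0=0$.

**Lemma 8.2.** *For small ε, problem (8.1) belongs to $\mathcal P_p(K,\varepsilon)$ with $K$ depending only on $p$. At each of its ε-Fritz John points, the coordinate $v_J$ of $U^T\Pi(x)$ is at least $2h$.*

**Proof.** Each bracket in $g$ depends on at most three variables and has bounded derivatives of every positive order. Each variable occurs in at most two brackets. Hence $\|\nabla\bar f\|=O(h^p\sqrt J)=O(1)$, and $\|\nabla^k\bar f\|\le C_kh^{p+1-k}$ for $k\ge2$. Also $\|\nabla\bar A\|\le2$. The derivatives of $\Pi$ and of the last constraint are bounded independently of $n$ and $B$. The chain rule gives [A2] and the gradient bound in [A3].

Let $\|W(x)A(x)\|\le\varepsilon$. Then $\|x\|<2B$, so $\Pi$ is the identity near $x$. Put $\xi=U^Tx$. Summing each chain gives $\|(u-v)_+\|\le4N\varepsilon\le4$. Since $h^p\sqrt J\le1$, Lemma 8.1(iii) yields

$$-\bar f(\xi)\le O(1),\qquad -\nabla\bar f(\xi)^T\xi\le O(1). \tag{8.2}$$

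As $\bar f(0)\le0$, this completes [A3].

Now let $x$ be an ε-Fritz John point, and let $\nu_0$ be the multiplier of the last constraint. If $\nu_0>0$, then $\|x\|\ge B/2$. Take the inner product of the gradient equation with $x$. By complementarity, the chains contribute $\sum_i\nu_i(d_i+\tau)=O(\varepsilon)$. With (8.2) we obtain $\nu_0\|x\|/2\le\varepsilon\|x\|+O(1)$. Thus $\nu_0=O(\varepsilon)$.

Consequently $e=\gamma\nabla\bar f(\xi)+\nabla\bar A\,\pi$ has norm $O(\varepsilon)$, where $\pi$ collects the chain multipliers. Let $\eta_j$ be the norm of the entries of $e$ and of $(d_i+\tau)_i$ that belong to chain $j$, including those of $u_j$ and $v_j$. As in (6.5), $|\pi_{ji}-\pi_{j0}|\le\sqrt N\eta_j$. Summing the chain gives $u_j-v_j\le2N\eta_j$. With $P_j,Q_j$ evaluated at $(u/h,v/h)$, the equations for $u_j$ and $v_j$ give

$$\pi_{j0}/\sqrt N=\gamma h^pP_j+O(\eta_j),\qquad \gamma h^pQ_j=O(\eta_j).$$

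By Lemma 8.1(i), $\pi_{j0}/\sqrt N=O(\eta_j+h^{p-1}N\eta_j)$. Hence $\|\nu\|=O(N\varepsilon+h^{p-1}N^2\varepsilon)$. This is at most $\frac12$ for large $K_4$ and small ε, so $\gamma\ge\frac12$.

It follows that $Q_j=O(1/K_3)<1$ for every $j$ when $K_3$ is large. Lemma 8.1(ii) and induction give $v_j\ge2h$ for $1\le j\le J$. □

**Theorem 8.3.** *For every $p\ge1$ there are $K,c>0$ with the following property. For every sufficiently small ε and every randomized active-set method, there is a problem in $\mathcal P_p(K,\varepsilon)$ on which, with probability at least $\frac12$, none of the first $c\,\varepsilon^{-2-1/(2p)}$ points is an ε-Fritz John point.*

**Proof.** Put $\tau'=\min\{h,\tau/3\}$. For $k\ge1$, consider the open set where $|\xi_i|<\tau'$ for all $i>k$.

On this set $\bar f$ does not depend on any $v_j$ of index above $k$. The $j$th bracket vanishes if $u_j$ has index above $k+1$. A chain constraint whose two indices exceed $k$ is strictly satisfied. Thus $\bar f$ and all reported chain constraints depend only on $\xi_1,\dots,\xi_{k+1}$.

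Choose $U$ uniformly at random, independently of the seed. Run the method with a modified evaluation that answers at $x_k$ as if the columns of $U$ after the $(k+1)$st were zero. Then $x_k$ depends only on the seed and on the columns $U_1,\dots,U_k$.

Given these, each $U_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Since $\|\Pi\|\le3B$, Chebyshev's inequality gives

$$\Pr\big[\,|U_i^T\Pi(x_k)|\ge\tau'\text{ for some }k<i\le\bar n\,\big]\le\frac{9B^2\bar n^2}{\tau'^2(n-\bar n)} .$$

Take $n$ so large that this is at most $\frac12$. Outside this event, induction on $k$ shows that the modified and the true run have the same first $\bar n-1$ points. At these points $|v_J|<h$, so by Lemma 8.2 none is an ε-Fritz John point. Averaging over $U$ gives one fixed matrix with the required probability. □

## 9. Upper bounds

For a target $\theta$, put $G_\theta=(f-\theta,A)$. For $z\in\mathbb R^{m+1}$, let $z^\sharp$ be obtained by taking the positive parts of the first entry and of the entries in $I$. Define

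$$\omega(z)=\sqrt{\|z^\sharp\|^2+\varepsilon^2},\qquad \Phi_\theta=\omega\circ G_\theta .$$

The function $\omega$ is convex. Its gradient $z^\sharp/\omega(z)$ has norm at most 1 and is $(1/\varepsilon)$-Lipschitz. Since $G_\theta^\sharp=((f-\theta)_+,WA)$, one evaluation supplies $\Phi_\theta$ and $\nabla\Phi_\theta$.

At a point $x_k$ with $\|W(x_k)A(x_k)\|\le\varepsilon/2$ we use the target

$$\theta_k=f(x_k)-\sqrt{\varepsilon^2/4-\|W(x_k)A(x_k)\|^2}. \tag{9.1}$$

We write $G_k$ and $\Phi_k$ for the corresponding functions, so that $\|G_k(x_k)^\sharp\|=\varepsilon/2$.

**Lemma 9.1.** *Suppose [A1]–[A3], and let $\sigma>0$. Let $x_0,\dots,x_l\in F$ satisfy $\Phi_k(x_{k+1})\le\Phi_k(x_k)-\sigma$ for $k<l$. Then (9.1) is well defined, every $x_k$ lies in $\mathcal L$, and $l\le K/\sigma$.*

**Proof.** The decrease gives $\|G_k(x_{k+1})^\sharp\|\le\varepsilon/2-\sigma$, so $\theta_{k+1}$ is defined. The number $\|G_\theta(x_{k+1})^\sharp\|$ is nonincreasing and 1-Lipschitz in $\theta$. Hence $\theta_{k+1}\le\theta_k-\sigma$. It follows that $f(x_k)\le\theta_k+\varepsilon/2\le f(x_0)$, so $x_k\in\mathcal L$. Finally, $\theta_l\ge f(x_l)-\varepsilon/2\ge\theta_0-K$. □

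We use the following result of Nesterov [19, Theorem 2]. Let $\Psi$ be convex with $L$-Lipschitz gradient on a compact convex set $X$, and let $y^*$ minimize it on $X$. Started at $x\in X$, the accelerated gradient method uses $\iota$ gradients at points of $X$ and returns $y\in X$ with

$$\Psi(y)-\Psi(y^*)\le2L\|x-y^*\|^2/\iota^2. \tag{9.2}$$

**Algorithm 9.2.**

- **Step 0.** Set $L=15K^2/\varepsilon$ and $k=0$.
- **Step 1.** Compute $\theta_k$. Set $\Psi(y)=\Phi_k(y)+2K\|y-x_k\|^2$ and $X=\{y\in F:\|y-x_k\|\le1\}$.
- **Step 2.** Run the accelerated method from $x_k$ with $\iota=\lceil2(L/K)^{1/2}\rceil$ to obtain $y$.
- **Step 3.** If $\Phi_k(x_k)-\Phi_k(y)\ge\varepsilon^2/(2\cdot10^4K)$, set $x_{k+1}=y$, increase $k$ and go to Step 1.
- **Step 4.** Rerun the accelerated method from $x_k$ with $\iota=\lceil2(L/K)^{3/2}\rceil$ to obtain $y$. Return the projection $\bar x$ of $y-\nabla\Psi(y)/L$ onto $X$.

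**Theorem 9.3.** *On $\mathcal P_1(K,\varepsilon)$, Algorithm 9.2 is an active-set method that uses only first derivatives and returns an ε-Fritz John point after $O((K/\varepsilon)^{5/2})$ evaluations.*

**Proof.** By Lemma 9.1 there are $O(K^2/\varepsilon^2)$ passes through Step 2, each costing $O((K/\varepsilon)^{1/2})$. Step 4 costs $O((K/\varepsilon)^{3/2})$. It remains to check the returned point.

Since $x_k\in\mathcal L$, on $X$ we have $\|\nabla G_k\|\le3K$ and $\|\nabla^2(w^TG_k)\|\le2K$ for $\|w\|\le1$. Convexity of $\omega$ gives
$$\Phi_k(y)\ge\Phi_k(x)+\nabla\Phi_k(x)^T(y-x)-K\|y-x\|^2,\qquad x,y\in X.$$
Thus $\Psi$ is strongly convex, with $\Psi(y)-\Psi(y^*)\ge K\|y-y^*\|^2$. Its gradient has Lipschitz constant at most $6K+9K^2/\varepsilon\le L$.

Put $\Delta=\|x_k-y^*\|$. By (9.2), the point of Step 2 satisfies
$$\Phi_k(x_k)-\Phi_k(y)\ge\Psi(x_k)-\Psi(y)\ge K\Delta^2/2 .$$
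So $\Delta<\varepsilon/(100K)$ when Step 4 is reached. In that step, (9.2) gives $\|y-y^*\|\le K\Delta/L\le\varepsilon/(100L)$.

The projected gradient map is 2-Lipschitz and fixes $y^*$. Hence $\|\bar x-y\|\le3\varepsilon/(100L)$ and $\|\bar x-x_k\|\le\varepsilon/(50K)<1$. In particular $L(y-\bar x)-\nabla\Psi(y)\in N_F(\bar x)$, and
$$\operatorname{dist}(-\nabla\Phi_k(\bar x),N_F(\bar x))\le2L\|\bar x-y\|+4K\|\bar x-x_k\|\le0.14\,\varepsilon .$$

The vector $R=G_k(\bar x)^\sharp$ has norm between $0.44\,\varepsilon$ and $0.56\,\varepsilon$, so $\Phi_k(\bar x)\le3\|R\|$. Definition 4.1 holds with $(\gamma,\nu)=R/\|R\|$ and $d=W(\bar x)A(\bar x)$. □

For comparison, we adapt the standard regularization argument (see [5]) to Definition 4.1.

**Proposition 9.4.** *If evaluations report all constraints, then $O(\varepsilon^{-(p+1)/p})$ evaluations suffice on $\mathcal P_p(K,\varepsilon)$. The constant depends only on $K$ and $p$.*

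**Proof.** Let $\hat G$ be the Taylor polynomial of degree $p$ of $G_k$ at $x_k$. Let $y$ be a global minimizer of $\omega(\hat G(y))+3K\|y-x_k\|^{p+1}$ over $F$, and put $s=\|y-x_k\|$. By [A2],
$$\|G_k(y)-\hat G(y)\|\le2Ks^{p+1},\qquad\|\nabla G_k(y)-\nabla\hat G(y)\|\le2Ks^p .$$
Hence $\Phi_k(x_k)-\Phi_k(y)\ge Ks^{p+1}$. Accept $y$ as $x_{k+1}$ if this decrease is at least $\sigma=c\,\varepsilon^{(p+1)/p}$, where $c=c(K,p)$ is small. By Lemma 9.1, at most $K/\sigma$ points are accepted.

At the first rejection, $Ks^{p+1}<\sigma\le c\varepsilon$ and $|\omega(\hat G(y))-\Phi_k(x_k)|\le3c\varepsilon$. So $R=\hat G(y)^\sharp$ has norm in $[\varepsilon/4,3\varepsilon/4]$. Take $(\gamma,\nu)=R/\|R\|$, and let $d$ consist of the last $m$ entries of $R+G_k(y)-\hat G(y)$.

Then $\|d\|\le\varepsilon$, and the feasibility, sign and complementarity conditions of Definition 4.1 hold at $y$. The optimality condition for $y$ bounds the gradient residual by $5(3p+5)Ks^p$. This is at most ε for small $c$. □

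## 10. Complexity outcomes

Since $\mathcal P_p(K,\varepsilon)\subset\mathcal P_1(K,\varepsilon)$, Theorems 7.1, 8.3 and 9.3 and Proposition 9.4 give the main result.

**Theorem 10.1.** *Fix $p\ge1$ and a sufficiently large $K$. As $\varepsilon\to0$, the worst-case number of evaluations that the best method needs to find an ε-Fritz John point on $\mathcal P_p(K,\varepsilon)$ is as follows.*

| Methods | Evaluations |
|---|---|
| Deterministic active-set | $\Theta(\varepsilon^{-5/2})$ |
| Randomized active-set, success probability above $\frac12$ | $\Omega(\varepsilon^{-2-1/(2p)})$ and $O(\varepsilon^{-5/2})$ |
| All constraints reported | $O(\varepsilon^{-(p+1)/p})$ |

When $I$ is empty, $W$ is the identity and the last row applies to active-set methods. The loss is therefore caused by the deleted inequalities alone.

## 11. Concluding remarks

No deterministic refinement of the steps, Hessians or penalty updates in [1] can give a dimension-free bound better than order $\varepsilon^{-5/2}$. A method with the same information attains this order. To do better on these problem classes, a deterministic method must consult constraints that are strictly satisfied.

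Three questions remain open. For $p\ge2$, the randomized exponent is only located between $2+1/(2p)$ and $5/2$. Our examples have a number of constraints that grows with $1/\varepsilon$, so they do not settle the case of fixed $m$. Finally, Theorem 7.1 uses the Euclidean complementarity measure of Definition 4.1, and we have not proved it for weaker measures.
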